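# Consistency of the Clustering-Quality Axioms via Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman and Ben-David ([1], [2]) showed that Kleinberg's contradictory axioms for clustering functions become satisfiable when restated for clustering-quality measures, even with isomorphism invariance added. Earlier proofs take a numerical index and estimate its value on every competing clustering. We give a proof with no estimates. Our measure records whether a clustering is non-trivial and can be obtained by thresholding the distances. Three of the axioms hold because thresholds are preserved. The fourth, richness, holds because there is only one non-trivial way to threshold two distance values. The argument gives a unique optimum among all clusterings, over any domain, finite or infinite.

## 1 Introduction

Kleinberg, [8], proved that no clustering function is at once scale-invariant, consistent and rich. Ackerman and Ben-David replied that the same principles can coexist when they are imposed on a *clustering-quality measure* (CQM), which scores a given clustering instead of selecting one. Their main result, Theorems 2 and 3 of [2], is that some CQM satisfies the three translated axioms together with a fourth, isomorphism invariance.

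This result has been approached through several indices, including Relative Margin in [1], Dunn's index and Gamma in [2], and the average silhouette width in Batool and Hennig [5]. Each is built from ratios of extrema, averages or counts. One has to follow these quantities through the changes of distance, and then show that every rival of a prescribed clustering scores strictly worse. The simplest complete argument that we know is the one by Dunn's index, with a small correction described in Section 4.2.

We show that these calculations can be dropped. It is enough to ask a yes-or-no question: is there a number $t$ such that two points share a cluster exactly when their distance is at most $t$?

The ingredients are familiar. On finite sets, this question asks whether all within-cluster distances are smaller than all between-cluster distances. That condition goes back to Fisher and Van Ness [7] and Dunn [6], and Ackerman and Dasgupta [3] call such clusterings *perfect*. Clustering at a fixed distance threshold is one of Kleinberg's examples. Our test distance, with values 1 and 2, is the one used in [2]. Van Laarhoven and Marchiori [10] use a zero-one quality function for graphs, and Kuroda et al. [9] use well-separated clusters to satisfy hierarchical versions of the axioms. Our contribution is the observation that the existence of a non-trivial threshold is itself a CQM satisfying all four axioms.

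*Paper outline:* Sections 2 and 3 give the notation and the axioms. Section 4.1 contains the whole proof, and Section 4.2 compares it with earlier ones. Section 5, which the proof does not need, treats measures with more than two values.

## 2 Definitions and Notation

Let $X$ be a set. A *distance function* over $X$ is a symmetric map $d : X \times X \to [0,\infty)$ that vanishes exactly on the pairs $(x,x)$. The triangle inequality is not assumed.

A *clustering* $C$ is a partition of $X$ into non-empty clusters, and $\sim_C$ is its equivalence relation. The two *trivial* clusterings are the partition into singletons and the partition with one cluster.

A distance function $d'$ is a *$(C,d)$-consistent variant* if $d' \le d$ on pairs within a cluster of $C$ and $d' \ge d$ on all other pairs.

Clusterings $C$ and $C'$ are *isomorphic* over $(X,d)$ if some distance-preserving bijection $\phi : X \to X$ satisfies $x \sim_C y \iff \phi(x) \sim_{C'} \phi(y)$ for all $x,y$.

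A CQM $m$ assigns a non-negative real number $m(C,d)$ to each clustering $C$ over $(X,d)$. Larger values are better.

## 3 The Axioms of Ackerman and Ben-David

The axioms of [2] are as follows.

**Scale Invariance:** $m(C, c \cdot d) = m(C,d)$ for every $c > 0$.

**Consistency:** $m(C,d') \ge m(C,d)$ for every $(C,d)$-consistent variant $d'$.

**Isomorphism Invariance:** $m(C,d) = m(C',d)$ whenever $C$ and $C'$ are isomorphic over $(X,d)$.

**Richness:** For every non-trivial clustering $C$ of $X$, some distance function $d$ has $m(C,d) > m(C',d)$ for all clusterings $C' \neq C$.

*Discussion:* Richness is written in [2] as $C = \mathrm{Argmax}\, m$. We use the strongest reading, in which the maximizer is unique and the trivial clusterings also compete. Uniqueness is what gives the theorem content, since a constant measure would satisfy all four axioms if ties were allowed.

## 4 Consistency of the Axioms

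### 4.1 The Threshold Measure

**Definition 1** (Threshold Measure). *A number $t > 0$ is a* threshold *for $C$ over $(X,d)$ if, for all $x,y \in X$,*

$$x \sim_C y \iff d(x,y) \le t.$$

*Let $T(C,d) = 1$ if $C$ is non-trivial and has a threshold, and let $T(C,d) = 0$ otherwise.*

**Theorem 1.** *Over every set $X$, the measure $T$ satisfies Scale Invariance, Consistency, Isomorphism Invariance and Richness. Hence these four axioms are consistent.*

*Proof.* Suppose that $T(C,d) = 1$, with threshold $t$.

- Over $c \cdot d$, the number $ct$ is a threshold for $C$.
- Over a $(C,d)$-consistent variant, $t$ is still a threshold for $C$, since within-cluster distances stay at most $t$ and the others stay above $t$.
- A clustering isomorphic to $C$ is non-trivial and has threshold $t$, since $\phi$ preserves both sides of the defining equivalence.

So each of these changes preserves the value 1. As scalings and isomorphisms are invertible, the first three axioms follow.

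For Richness, let $C$ be non-trivial. For distinct points, put $d_C(x,y) = 1$ if $x \sim_C y$, and $d_C(x,y) = 2$ otherwise. The relation $d_C(x,y) \le t$ gives the singletons when $t < 1$, gives $C$ when $1 \le t < 2$, and gives one cluster when $t \ge 2$. So $C$ scores 1 and every other clustering scores 0. $\square$

This proves Theorem 3 of [2], and with it Theorem 2 of [2], which omits Isomorphism Invariance. Since $d_C$ satisfies the triangle inequality, the proof also applies when only metrics are admitted.

### 4.2 Comparison with Earlier Proofs

**Dunn's index.** For a non-trivial clustering of a finite set, Dunn's index [6] is

$$D(C,d) = \frac{\min_{x \not\sim_C y} d(x,y)}{\max_{x \sim_C y} d(x,y)}.$$

The argument in [2] is valid for $1/D$, with smaller values preferred. The formula printed there has its minimum and maximum interchanged, and we compare with the corrected version.

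That proof checks the monotonicity and scaling of two extrema and of their quotient. It then evaluates the quotient at $C$ over $d_C$, and bounds it for an arbitrary non-trivial rival by finding a pair that the rival joins or separates wrongly. Further conventions are needed for trivial rivals, where the quotient is undefined, and for infinite domains, where the extrema need not exist.

The two proofs are related. For non-trivial clusterings of finite sets, $T = 1$ exactly when $D > 1$, as one sees by taking $t$ to be the largest within-cluster distance. Working with $t$ removes the extrema and the quotient, since the same threshold, or a multiple of it, serves after each change. It also removes the analysis of an arbitrary rival, since we simply list the three partitions that thresholding $d_C$ produces. The one convention that remains is the zero score for trivial clusterings.

**Neighborhood stability.** Vecchiato and Bruch [11] give a short verification for a weighted average, over the clusters, of the fraction of points whose nearest neighbor lies in the same cluster. That verification allows ties in Richness. The one-cluster partition always attains the maximal value 1, and with weights proportional to cluster sizes, merging clusters never lowers the score. It therefore does not give the theorem with a unique optimum.

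**Connected components.** The zero-one function of [10] tests whether $C$ is the partition of a weighted graph into connected components. It relies on edges of weight zero, which play the role of infinite distances.

With finite distances, no measure that tests whether $C = f(d)$, for a clustering function $f$, can work when $4 \le |X| < \infty$. Such an $f$ would be scale-invariant and consistent in Kleinberg's sense, and Kleinberg [8] shows that no output of such a function properly refines another. Richness would require every non-trivial clustering to be an output. The measure $T$ avoids this obstruction because several clusterings can score 1 over the same data, each with its own threshold.

## 5 Graded Clustering-Quality Measures

The measure $T$ is meant to prove the theorem, and is too coarse for ranking clusterings in practice. We now show that similarly short arguments apply to finer measures. In this section $X$ is finite.

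Let $W(C)$ and $B(C)$ be the sets of within-cluster and between-cluster unordered pairs of distinct points.

**Definition 2** (Concordant Comparisons). *The set of concordant comparisons of $C$ over $(X,d)$ is*

$$S(C,d) = \{(e,f) \in W(C) \times B(C) : d(e) < d(f)\}.$$

### 5.1 Dunn's Index and Gamma

When ties count as discordant, as in [2], the Gamma measure of Baker and Hubert [4] on a non-trivial clustering is

$$\gamma(C,d) = \frac{2\,|S(C,d)|}{|W(C)|\,|B(C)|} - 1 \le 1.$$

**Corollary 1.** *Every non-trivial clustering $C$ is the unique maximizer of both $D$ and $\gamma$ among the non-trivial clusterings over $(X,d_C)$.*

*Proof.* Each of the conditions $D > 1$ and $\gamma = 1$ says that all within-cluster distances are smaller than all between-cluster distances, so each is equivalent to $T = 1$. By the proof of Theorem 1, only $C$ has $T = 1$ over $d_C$. $\square$

### 5.2 The Concordance Count

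If we drop the normalization from Gamma, we get a measure that needs no convention even for trivial clusterings. This gives a second, independent proof of consistency for finite domains.

**Theorem 2.** *The measure $m(C,d) = |S(C,d)|$ satisfies all four axioms.*

*Proof.* Scaling leaves $S(C,d)$ unchanged, and passing to a consistent variant can only enlarge it. An isomorphism from $C$ to $C'$ maps it bijectively onto $S(C',d)$.

For Richness, let $C$ be non-trivial. We have $d_C(e) < d_C(f)$ exactly when $e \in W(C)$ and $f \in B(C)$. So for every clustering $C'$,

$$S(C',d_C) \subseteq W(C) \times B(C) = S(C,d_C).$$

Both factors are non-empty, so equality forces $W(C) \subseteq W(C')$ and $B(C) \subseteq B(C')$, that is, $C' = C$. $\square$

## 6 Conclusions

The consistency of the axioms of Ackerman and Ben-David follows from two facts about thresholds. Having a threshold is preserved by scaling, by consistent changes and by isomorphisms, and every non-trivial clustering is the only non-trivial thresholding of some distance function. The proof also shows why Kleinberg's contradiction disappears: a quality measure may approve clusterings at several scales without having to choose among them.
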